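# Condition-based Maintenance for Dependent Multi-component Systems: A Tight Approximation Factor of Two under Monotone Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition-based maintenance (CBM) of components that share a setup cost leads to a multi-stage stochastic integer program of exponential size. Zhu and Xiang formulated this program for independent components and proposed a rolling-horizon heuristic for it. In this paper, we determine how well the multi-stage problem can be approximated when the components are stochastically dependent. Degradation may be driven by any observed exogenous process, with arbitrary correlation across components and over time. We assume that degradation and costs are monotone in the component state, that the process can be simulated, and that one-step failure probabilities can be evaluated. For every fixed $\varepsilon>0$, we give a randomized rolling-horizon policy whose expected cost is at most $2+\varepsilon$ times that of the optimal adaptive policy. Its expected running time is polynomial in the numbers of components and stages. The factor two cannot be improved for this class. Using the Unique Games Theorem, we show that approximation within $2-13/m$ is NP-hard for every fixed number $m\ge14$ of condition states, even when the dependence comes from an explicitly given Markov environment.

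## 1. Introduction

Shutting down a plant, or sending a crew to an offshore wind farm, costs about the same whether one component is serviced or twenty. This setup cost ties the maintenance decisions together, an effect known as economic dependence. The same components usually face the same weather, loads and shocks, so their degradation is also stochastically dependent.

Zhu and Xiang [1] model CBM with economic dependence as a multi-stage stochastic integer program. They point to two obstacles: the scenario tree is exponentially large, and its transition probabilities depend on the decisions. They solve the two-stage problem exactly and use it on a rolling horizon. The resulting policy has no performance guarantee, and they could compare it with the optimum only for up to three components and five stages. They leave stochastic dependence and state-dependent operating costs for future work.

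This paper asks how close to optimal a polynomial-time policy can be, for any number of components and stages, when both features are present. We make three contributions.

(1) We formulate a model in which an arbitrary observed exogenous process drives degradation. When degradation and costs are monotone in the state, we reduce it to a problem whose uncertainty does not depend on the decisions. The model contains that of [1] with stochastically monotone transition matrices.

(2) For this monotone model, given a simulator and the one-step failure probabilities, we design a $(2+\varepsilon)$-approximate policy with polynomial expected running time (Theorem 1). It is a rolling-horizon policy whose steps are measured in accumulated cost rather than in time. The number of steps it looks ahead depends only on $\varepsilon$.

(3) We prove that every fixed factor below two is NP-hard for the same model (Theorem 2). The proof uses the recent Unique Games Theorem [17]. It also uses dependence between components, so it does not apply to the independent case.

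The degree of the polynomial in Theorem 1 is very large. The results locate the boundary of efficient computation, and we do not propose the algorithm for direct use.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives structural conditions that imply the factor two, and Section 5 gives algorithms that meet them. Section 6 presents the hardness result, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Literature review

### 2.1 Multi-component maintenance

Abdul-Malak and Kharoufeh [2] study systems that share a setup cost and degrade in a common Markov environment. They prove monotonicity results and use approximate dynamic programming. Recent work develops prognostics-based heuristics for series systems [3] and optimizes a system replacement age under shared random effects and shocks [4]. These studies do not bound the worst-case loss against the optimal adaptive policy. Levi et al. [5] do obtain constant-factor guarantees, with submodular costs, but their components have deterministic cycle limits.

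### 2.2 Stochastic programming and approximation

Sampling gives approximation algorithms for multi-stage covering problems with a fixed number of stages [6, 7]. For long horizons, Goldberg and Chen [8] and Cetin et al. [9] use nested simulation of bounded depth for optimal stopping and stochastic packing. We borrow that idea.

Our reduced problem is a stochastic form of make-to-order joint replenishment. That problem has a 1.791-approximation when all data are known [11], and a 3-competitive primal-dual algorithm when each request reveals its future delay costs [10]. When those costs are hidden, deterministic online algorithms lose a factor $\Omega(\sqrt n)$ against the offline optimum; see [12]. Our benchmark is instead the best non-anticipative policy.

The same benchmark is used in cost balancing for inventory control [13, 14] and in paging against a distribution [15]. Our rule for selecting components is in the spirit of the randomized balancing of [14] and the dominating distributions of [15]. The additional ingredient is a system of prices that times the setups without losing a second constant factor.

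The hardness proof starts from Khot's unique games [16]. It uses the subcube test of Bansal and Khot [18], in the cyclic form used by Svensson [19], together with a Gaussian bound of Mossel [21]. What we add is the encoding of this test in a maintenance schedule and an argument over many time scales that handles adaptive policies.

## 3. Model development

**Notation.**

- $\mathcal N=\{1,\dots,n\}$: components
- $T$: number of stages
- $\{1,\dots,m\}$: condition states, where $1$ is new and $m\ge2$ is failed
- $K$: setup cost
- $c_i$ and $c_{i,\mathrm{cm}}$: preventive and corrective maintenance costs of component $i$, with $c(X)=\sum_{i\in X}c_i$
- $\xi_t$: signal observed at stage $t$, with history $\xi_{\le t}=(\xi_1,\dots,\xi_t)$
- $g_{it}$ and $g'_{it}$: state of component $i$ before and after the decision at stage $t$
- $X_t$: set of components maintained at stage $t$
- $o_i(t)$: last stage $s\le t$ with $i\in X_s$, or $0$ if there is none

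The signals have an arbitrary joint distribution that the decisions do not affect. They take finitely many values, but the number of values enters none of our bounds. The initial states $g_{i1}$ are given.

At stage $t$ the planner observes $\xi_t$ and chooses a set $X_t$ that contains every failed component. Then $g'_{it}=1$ for $i\in X_t$, and $g'_{it}=g_{it}$ otherwise. The component incurs an operating cost $e_i(g'_{it},\xi_{\le t})\ge0$ and moves to state

$$g_{i,t+1}=F_i(g'_{it},\xi_{\le t+1}).$$

A policy may use all past signals and its own random bits.

**Multi-stage model (P1):**

$$V_1=\min\ \mathbb E\sum_{t=1}^T\Big[K\mathbf 1\{X_t\ne\emptyset\}+c(X_t)+\sum_i(c_{i,\mathrm{cm}}-c_i)\mathbf 1\{g_{it}=m\}+\sum_ie_i(g'_{it},\xi_{\le t})\Big].\tag{1}$$

The expected cost of running component $i$ from state $g$ for one stage is

$$\rho_{it}(g)=e_i(g,\xi_{\le t})+(c_{i,\mathrm{cm}}-c_i)\,\mathbb P\big(F_i(g,\xi_{\le t+1})=m\mid\xi_{\le t}\big),$$

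where the second term is omitted for $t=T$.

**Assumption 1 (monotonicity).** The functions $F_i$ and $e_i$ are nondecreasing in the state. Also $K>0$ and $c_{i,\mathrm{cm}}\ge c_i\ge0$.

**Assumption 2 (access).** Given any history $\xi_{\le t}$, we can sample $\xi_{t+1}$ and evaluate $F_i$ and $\rho_{it}$. Each such call, arithmetic step or biased coin toss counts as one operation.

Three cases illustrate the scope.

*Independent components.* Take the model of [1], and suppose each transition row $Q_i(g,\cdot)$ is stochastically nondecreasing in $g$. This holds, for example, when a gamma increment is added to a representative wear level for each state. Let the signal consist of independent uniform variables, one per component, and let $F_i(g,\cdot)$ be the quantile function of $Q_i(g,\cdot)$. Only the position of each uniform variable among finitely many breakpoints matters. Signals are independent over time, so observing them does not lower the optimal cost. A planner who sees only the states can draw each signal from its conditional distribution given the observed transition.

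*A shared environment.* Let $\xi_t$ be a finite Markov chain and $F_i(g,\xi_{\le t+1})=\min\{m,g+d_i(\xi_{t+1})\}$, with integer wear increments $d_i\ge0$. This is a discrete-time analogue of [2].

*Learning.* Observed wear increments may be correlated through common shocks or through unknown parameters of the site. The simulator then samples from the Bayesian predictive distribution.

The model excludes load sharing, where one component's state changes another's wear. It also excludes a hidden quality that is redrawn with each new unit.

We now remove the dependence of the uncertainty on the decisions. For $0\le s\le t$, let $g_i(s,t)$ be the state at stage $t$ of a unit installed at stage $s$ and left alone. The value $s=0$ denotes the initial unit. Define the *penalty*

$$w_i(s,t)=\begin{cases}K+c_i,&g_i(s,t)=m,\\ \min\{K+c_i,\ \rho_{it}(g_i(s,t))-\rho_{it}(1)\},&\text{otherwise,}\end{cases}\tag{2}$$

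and put $w_i(0,0)=0$.

**Penalty model (P2):**

$$V_2=\min\ \mathbb E\sum_{t=1}^T\Big[K\mathbf 1\{X_t\ne\emptyset\}+c(X_t)+\sum_iw_i(o_i(t),t)\Big],\tag{3}$$

where failed components need not be maintained.

**Proposition 1.** *Under Assumption 1, $w_i(s,t)$ is determined by $\xi_{\le t}$, lies in $[0,K+c_i]$, and is nonincreasing in $s$. There is a constant $C_0\ge0$ with $V_1=C_0+V_2$. A policy for P2 with expected cost $V$ becomes a feasible policy for P1 with expected cost at most $C_0+V$ if we also maintain $i$ whenever its penalty in P2 equals $K+c_i$.*

The proof is in Appendix A.1. The algorithm needs only these properties of $w_i$ and the ability to simulate it.

## 4. Structural properties of the penalty model

We separate two decisions: which components to put on a work order, and when to pay for a setup that carries out the open orders. Fix $\varepsilon\in(0,1]$ and set

$$\delta=\frac1{\lceil20/\varepsilon\rceil},\quad \Gamma=\delta^{-2}+1,\quad p_0=0,\quad p_{r+1}=\Gamma p_r+1,\quad k=p_{1/\delta^2},\quad M=\frac{k^2}{\delta^4}.$$

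In this section and the next, maintaining $i$ is charged $\bar c_i=\max\{c_i,\delta K/n\}$, and the penalties are unchanged. This adds at most $\delta K$ per setup. The new optimal value $\bar V$ therefore satisfies $\bar V\le(1+\delta)V_2$.

Orders are issued at random stages called *reviews*. For a review number $j\ge0$, let

$$h(j)=k\lfloor j/k\rfloor+\lfloor(j\bmod k)/\Gamma\rfloor .$$

This function is nondecreasing. It satisfies $h(j)\le j$, with equality exactly when $k$ divides $j$.

**Definition 1.** An *order plan* starts with $b_0=0$ and $a_i^0=0$. At review $j\ge1$, held at stage $b_j$, it chooses a *batch* $R_j\subseteq\mathcal N$. It sets $a_i^j=b_j$ for $i\in R_j$, and $a_i^j=a_i^{j-1}$ otherwise. For $t\ge b_j$, write

$$W_j(t)=\sum_iw_i(a_i^j,t),\qquad u_{j,i}(t)=w_i(a_i^{j-1},t)-w_i(a_i^j,t)\ge0 .$$

For $j\ge0$, the next review is held at

$$b_{j+1}=\min\Big\{t\in(b_j,T]:\ \sum_{r=b_j+1}^tW_{h(j)}(r)>\delta K\Big\}.\tag{4}$$

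If there is no such stage, then $J=j$ is the last review and $b_{J+1}=T+1$. Let $I_j=[b_j,b_{j+1})$. Batch $l$ is *live* at review $j$ if $h(j)<l\le j$.

Thus $W_j(t)$ is the penalty that would remain if the first $j$ batches had been carried out immediately. The term $u_{l,i}(t)$ is the extra penalty for leaving order $(l,i)$ open. The oldest live batch is dropped once every $\Gamma$ reviews, and all batches are dropped at every multiple of $k$.

At review $j$, the plan also assigns a *price* $S^j_{l,i}\ge0$ to each pair $(l,i)$ with $l$ live. All other prices are zero, including those with $j=J+1$. Define

$$Y^j_{l,i}=\sum_{t\in I_j}u_{l,i}(t)+S^{j+1}_{l,i}\quad(l\text{ live at }j),\qquad L_{j,i}=\sum_{t\in I_j}w_i(a_i^j,t)+S^{j+1}_{j+1,i}.\tag{5}$$

The first quantity is the cost of postponing an order by one review. The second, the *load* of $i$, is its penalty until the next review plus the price of any order issued for it there.

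Let $\mathcal G_j$ consist of the signals up to $b_j$ and the outputs of all earlier reviews. Let $\mathcal G_j^+$ also include $R_j$. Statements about review $j$ are made on the event that it takes place.

**Definition 2.** A non-anticipative order plan with prices is *balanced* if the following hold at every review $j\ge1$.

(B1) The plan computes an array $\hat Y^j$ which, given $\mathcal G_j^+$, is an average of $M$ independent copies of $Y^j$ and is independent of $Y^j$. The prices $S^j$ are obtained by scanning $\hat Y^j$ from the newest batch to the oldest, keeping as much of each entry as a total budget of $K$ allows.

(B2) For every $i$,

$$(1-\delta)\,\mathbb E\big[L_{j,i}\mathbf 1\{i\notin R_j\}\mid\mathcal G_j\big]\ \le\ \bar c_i\,\mathbb P(i\in R_j\mid\mathcal G_j)\ \le\ \mathbb E\big[L_{j,i}\mathbf 1\{i\notin R_j\}\mid\mathcal G_j\big].$$

By (B1), $S^j\le\hat Y^j$ entrywise. Moreover, for every $f\ge h(j)$,

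$$\sum_{f<l\le j}\sum_iS^j_{l,i}=\min\Big\{K,\ \sum_{f<l\le j}\sum_i\hat Y^j_{l,i}\Big\}.\tag{6}$$

Let $D=\mathbb E\sum_{j=0}^J\sum_iL_{j,i}$ be the expected total load.

**Proposition 2.** *Every balanced plan satisfies $D\le\bar V/(1-\delta)$.*

The proof is in Appendix A.2. If the optimal policy has renewed a component since our last order for it, (B2) charges the load to that renewal. Otherwise the optimal policy pays at least the same penalties until its next setup, and the prices outstanding at that setup total at most $K$. No independence between components is needed.

The prices also determine the setups.

**Setup rule.** Let $f$ be the last review at which a setup was made, initially $0$. At review $j$, make a *forced* setup if $f<h(j)$. Otherwise, make a *voluntary* setup if $\sum_{f<l\le j}\sum_i\hat Y^j_{l,i}\ge K$. A setup maintains $R_{f+1}\cup\dots\cup R_j$.

The plan itself does not depend on the setups. A live batch continues to be priced after it has been carried out.

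**Proposition 3.** *A balanced plan with the setup rule has expected cost at most $2D/(1-3\delta)$ in P2.*

The proof is in Appendix A.3. One copy of $D$ pays for the orders, and the other pays for penalties and setups together. Since $\delta\le\varepsilon/20$, the two propositions give the following.

**Corollary 1.** *A balanced plan with the setup rule has expected cost at most*

$$\frac{2(1+\delta)}{(1-\delta)(1-3\delta)}V_2\le(2+\varepsilon)V_2 .$$

## 5. Solution algorithms

The batch and prices at a review depend on those at the next review. However, all prices vanish at multiples of $k$, so a recursion of depth $k$ suffices.

The *record* at review $j$ consists of the signals up to $b_j$, the review stages so far, and the earlier batches. Algorithms 1 and 2 use the following subroutine. Every call uses fresh randomness.

**Sample(record, $R$).** Set $R_j=R$ and simulate signals until $b_{j+1}$ is determined by (4). If $b_{j+1}\le T$ and $k$ does not divide $j+1$, run Algorithms 1 and 2 on the simulated record to obtain $R_{j+1}$ and $S^{j+1}$. Otherwise set $S^{j+1}=0$. Return the arrays $L_j$ and $Y^j$ of (5).

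### 5.1 Algorithm 1

Condition (B2) is a fixed-point condition, because each load depends on the whole batch. Algorithm 1 meets it with counters. A component left out of a trial batch earns tickets in proportion to its simulated load. Each ticket buys it a place in one later trial batch. Let $Q=2+3n/\delta$ and $\beta=\delta/Q$.

> **Algorithm 1: Choosing the batch at review $j$**
>
> 1. Set $d_i\leftarrow0$ for all $i$.
> 2. Let $R=\{i:d_i>0\}$. With probability $\beta$, return $R_j=R$.
> 3. Obtain $L_j$ from Sample(record, $R$).
> 4. For $i\in R$, decrease $d_i$ by one. For $i\notin R$, set $d_i$ to $L_{j,i}/\bar c_i$, rounded up or down at random so as to preserve its mean.
> 5. Go to step 2.

### 5.2 Algorithm 2

> **Algorithm 2: Computing the prices at review $j$**
>
> 1. Call Sample(record, $R_j$) $M$ times, and let $\hat Y^j$ be the average of the returned arrays $Y^j$.
> 2. Truncate $\hat Y^j$ as in (B1) to obtain $S^j$. Return both arrays.

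**Proposition 4.** *Under Assumptions 1 and 2, running Algorithms 1 and 2 at every review yields a balanced plan. Each review takes $O_\varepsilon(n^{k+1}T)$ operations in expectation.*

The proof is in Appendix A.4.

### 5.3 Algorithm 3

> **Algorithm 3: Rolling-horizon policy for P1**
>
> At each stage $t$:
>
> 1. Observe $\xi_t$. If (4) makes $t$ a review, run Algorithms 1 and 2 and apply the setup rule.
> 2. Let $o_i(t)$ be the last stage at which step 1 maintained $i$, or $0$ if there is none. Also maintain every $i$ with $w_i(o_i(t),t)=K+c_i$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1]$. Algorithm 3 is a feasible randomized policy for P1 with expected cost at most $(2+\varepsilon)V_1$. It uses $O_\varepsilon(n^{k+1}T)$ expected operations per stage, where $k=(2/\varepsilon)^{O(1/\varepsilon^2)}$.*

*Proof.* By Proposition 4, Corollary 1 and Proposition 1, the policy is feasible and costs at most $C_0+(2+\varepsilon)V_2\le(2+\varepsilon)V_1$. The running time follows from Proposition 4 and $k\le\Gamma^{1/\delta^2}$. ∎

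The guarantee has no additive error. The operation count does not depend on cost ratios or on how rare failures are.

## 6. Computational complexity

**Theorem 2.** *For every fixed $m\ge14$, it is NP-hard to approximate $V_1$ within a factor $2-13/m$. This holds for the shared-environment case of Section 3, with an explicitly given Markov chain, $T$ in unary, all components initially new, $c_i=c_{i,\mathrm{cm}}=1$, and no operating costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized policy with polynomial expected running time achieves this factor.*

These instances satisfy Assumptions 1 and 2, so Theorems 1 and 2 match. Symbols introduced below are local to this section and its proofs.

### 6.1 Two tools

A *unique game* consists of a bipartite graph $(U,V,E)$, a label set $[R]$, and a permutation $\pi_{uv}$ of $[R]$ for each edge. A labeling $\mathrm{lab}$ satisfies edge $uv$ if $\mathrm{lab}(v)=\pi_{uv}(\mathrm{lab}(u))$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

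**Unique Games Theorem** (conjectured in [16], proved in [17, Theorem 1.1]). *For every $\zeta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish games on $[R]$ of value at least $1-\zeta$ from games of value at most $\zeta$.*

Put $q=m-1$ and $\eta=q^{-2}$. A *random pattern* $y\in(\mathbb Z_q\cup\{*\})^R$ has independent coordinates, each equal to $*$ with probability $\eta$ and otherwise uniform in $\mathbb Z_q$. A *completion* $x$ of $y$ replaces the stars by independent uniform values.

For $F:\mathbb Z_q^R\to[0,1]$ with Efron–Stein decomposition $\sum_SF_S$, let $\mathrm{Inf}_i(F)=\sum_{S\ni i}\|F_S\|_2^2$. Let $\mathrm{Inf}_i^{\le d}(F)$ be the same sum restricted to $|S|\le d$.

**Lemma 1.** *There are $\lambda,\tau>0$ and $d$, depending only on $q$, with the following property. If $\mathbb EF\ge\eta$ and $\mathrm{Inf}_i^{\le d}(F)\le\tau$ for all $i$, then $\mathbb P_y\big(\mathbb E[F(x)\mid y]<\lambda\big)\le\eta/q$.*

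This is a form of the "It Ain't Over Till It's Over" theorem [20]. Appendix B.1 derives it from [21].

### 6.2 The construction

Choose constants in the following order.

- Let $G=q^3$, and choose $N$ with $q^2(1-\lambda/2)^N\le\eta$.
- Let $H=q^2G(q-1)N$ and $P=q^2+q+1$. The setup cost is $K=GHP$.
- Let $\Lambda$ be a multiple of $q$ that is at least $\max\{H^2/\eta,\ q/\eta,\ 2q^2K/(\eta\lambda)\}$.
- Choose $0<\zeta\le\min\{\eta/H,\ \eta\tau^2/(4dGq)\}$.

Take a game with this $\zeta$, and put $T_\ell=|E|q^R\Lambda^\ell$ for $1\le\ell\le G+1$. A random vertex $u\in U$ is always drawn with probability proportional to its degree.

*Components.* There are $G$ families. For each $v\in V$ and $z\in\mathbb Z_q^R$, family $\ell$ contains $\deg(v)Kq^2\Lambda^\ell/G$ components of *type* $(\ell,v,z)$. Its size is therefore $n_\ell=Kq^2T_\ell/G$. The *wear* of a component is its state minus one, so it fails at wear $q$.

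*Time.* The horizon has $T^*=T_{G+1}$ rounds, each with stages $0,\dots,P-1$. The rounds are grouped into consecutive *$\ell$-slots* of $T_\ell$ rounds, numbered $s=0,1,\dots$. At the first stage of every $\ell$-slot with $s\ge1$, each component of family $\ell$ receives one unit of wear, called a *tick*. Wear received at a stage arrives before that stage's decision.

*Alarms.* At stage 1 of each round, the environment reveals a fresh random vertex $u$ and a fresh random pattern $y$. At each stage $t\in\{1,\dots,q^2\}$, it reveals $N$ alarms for every family $\ell$ and every $a\in\{1,\dots,q-1\}$. This makes $H$ alarms per round. Given $u$ and $y$, each alarm is drawn independently as follows.

1. Pick a uniform neighbor $v$ of $u$ and a completion $x$ of $y$.
2. With $s$ the current $\ell$-slot, define $z$ by $z_{\pi_{uv}(i)}=x_i+s+t-a \pmod q$.
3. Pick a uniform component of type $(\ell,v,z)$ as the *target*. It will receive $q-a$ units of wear at stage $t+q-a-1$.

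A target whose wear is at least $a$ must therefore be maintained in the *window* $\{t,\dots,t+q-a-1\}$. Any given component is the target of a given alarm with probability at most $1/\Lambda$.

The environment state records the round, the stage, $u$, $y$, and the alarms so far in the round. Since $H$ is constant, this Markov chain has polynomially many states, and the whole instance can be written down in polynomial time.

**Proposition 5.** *If the game has value at least $1-\zeta$, then $V_1\le(2q+7)KT^*$.*

**Proposition 6.** *If the game has value at most $\zeta$, then $V_1\ge(4q-12)KT^*$.*

The proofs are in Appendices A.5 and A.6. To see where the gap comes from, measure cost in units of $Kq^2$ per round. A planner who tolerates ages up to $Z$ pays about $1/(Z+1)$ for maintenance. Without a good labeling, it also pays about $1/(q-Z)$ for setups, and the sum is at least $4/(q+1)$. A good labeling lets it stagger the renewals so that all urgent windows line up with setups $q$ stages apart, for a total near $2/q$. The many time scales prevent any gain from synchronizing the renewals.

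*Proof of Theorem 2.* The ratio of the two bounds is $2-26/(2m+5)$, which exceeds $2-13/m$. This proves NP-hardness. Every realized cost is at most $(n+K)T$. Hence polynomially many simulations of a policy with ratio $2-13/m$ would distinguish the two cases with high probability. ∎

## 7. Conclusion and future research

For multi-stage CBM with a shared setup cost and monotone degradation driven by an observed exogenous process, the threshold for polynomial-time approximation is two. The upper bound holds for any correlation structure and needs only the access in Assumption 2. The lower bound already holds for a finite Markov environment.

The main practical question is whether the factor $2+\varepsilon$ can be reached with a much shorter lookahead. It would also be useful to treat hierarchical setups, load sharing and hidden unit-to-unit quality, none of which our analysis covers.

## Appendix

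### A.1. Proof of Proposition 1

For $s<s'$ we have $g_i(s,s')\ge1=g_i(s',s')$, and the maps $F_i$ preserve this order at later stages. The right side of (2) is nondecreasing in the state. This gives the stated properties of $w_i$.

Put

$$C_0=\sum_i(c_{i,\mathrm{cm}}-c_i)\mathbf 1\{g_{i1}=m\}+\mathbb E\sum_{i,t}\rho_{it}(1).$$

In (1), replace each corrective surcharge after stage 1 by its conditional expectation one stage earlier. A feasible policy then has expected cost

$$C_0+\mathbb E\sum_t\Big[K\mathbf 1\{X_t\ne\emptyset\}+c(X_t)+\sum_i\big(\rho_{it}(g'_{it})-\rho_{it}(1)\big)\Big].\tag{7}$$

Since $g'_{it}=g_i(o_i(t),t)<m$, each last term is at least $w_i(o_i(t),t)$. Hence $V_1\ge C_0+V_2$.

Conversely, take a policy for P2, with its own clocks $o_i$, and add the stated actions. The unit actually in place was installed no earlier than the one in P2. If it has failed at stage $t$ and $i\notin X_t$, then $g_i(o_i(t),t)=m$, so an added action maintains it. The policy is therefore feasible.

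An added action costs at most $K+c_i=w_i(o_i(t),t)$ in (7) and makes the last term zero. Without an added action, that term is at most $\rho_{it}(g_i(o_i(t),t))-\rho_{it}(1)=w_i(o_i(t),t)$. So (7) is at most $C_0+V$. ∎

### A.2. Proof of Proposition 2

Fix a deterministic optimal policy for P2 with costs $\bar c_i$, and let $o_i(t)$ refer to it. Write $\bar V=C_{\rm set}+C_{\rm mnt}+C_{\rm pen}$ for its expected setup, maintenance and penalty costs. Let $\sigma_j$ be its first setup strictly after $b_j$, or $\infty$ if there is none.

For $j\ge1$, put

$$B_j=\{i:o_i(b_j)>a_i^{j-1}\},\qquad U_j=\mathcal N\setminus(B_j\setminus R_j),$$

and let $U_0=\mathcal N$. The set $B_j$ is determined by $\mathcal G_j$. Every $i\in U_j$ satisfies $o_i(b_j)\le a_i^j$.

**Step 1: loads outside $U_j$.** By (B2),

$$(1-\delta)\,\mathbb E\sum_j\sum_{i\notin U_j}L_{j,i}\le\mathbb E\sum_j\bar c(B_j\cap R_j)\le C_{\rm mnt}.$$

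For the last inequality, note that $i\in B_j\cap R_j$ means that the optimal policy maintains $i$ in $(a_i^{j-1},a_i^j]$. These intervals are disjoint for different $j$.

**Step 2: unrolling the prices.** For $j\le p\le J$ and $t\in I_p$, define

$$v_{j,i}(t)=\begin{cases}w_i(a_i^p,t),&j=p,\\u_{j+1,i}(t),&h(p)\le j<p,\\0,&j<h(p).\end{cases}$$

Fix $i$ and $j<p$, and consider

$$\Delta_p=\sum_{t\in I_p}v_{j,i}(t)+S^{p+1}_{j+1,i}-S^p_{j+1,i}.$$

If batch $j+1$ is live at $p$, then $\Delta_p=Y^p_{j+1,i}-S^p_{j+1,i}$. This has nonnegative mean given $\mathcal G_p$, by (B1). If the batch is not live, it is not live at $p+1$ either, and $\Delta_p=0$.

The event $\{p\le J,\ i\in U_j,\ b_p<\sigma_j\}$ is determined by $\mathcal G_p$. Adding $\Delta_p$ to $L_{j,i}$ on this event, for every $p>j$, therefore does not decrease the expectation. The prices telescope. With $P(j)$ the last review held strictly before $\sigma_j$, we obtain

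$$\mathbb E\sum_j\sum_{i\in U_j}L_{j,i}\le\mathbb E\sum_j\sum_{i\in U_j}\Big[\sum_{b_j\le t<b_{P(j)+1}}v_{j,i}(t)+S^{P(j)+1}_{j+1,i}\Big].\tag{8}$$

We bound the right side on each sample path.

**Step 3: terms with $t<\sigma_j$.** Fix $i$ and $t\in I_p$. Let $j^*$ be the least $j\le p$ with $i\in U_j$ and $t<\sigma_j$, if one exists. Then $o_i(t)=o_i(b_{j^*})\le a_i^{j^*}$. The terms for $(i,t)$ total at most

$$\sum_{j=j^*}^{p-1}u_{j+1,i}(t)+w_i(a_i^p,t)=w_i(a_i^{j^*},t)\le w_i(o_i(t),t).$$

All these terms together have expectation at most $C_{\rm pen}$.

**Step 4: remaining terms.** If $\sigma_j=\infty$, then $P(j)=J$ and nothing remains. Group the other indices $j$ by the setup stage $\sigma=\sigma_j$. Within a group, $p=P(j)$ is constant and $b_p<\sigma\le b_{p+1}$.

The prices of the group total at most $K$, by (6). For $t\in I_p$ we have $\sum_{j\le p}\sum_iv_{j,i}(t)=W_{h(p)}(t)$. By (4), the terms with $\sigma\le t<b_{p+1}$ total at most $\delta K$. So each setup of the optimal policy is charged at most $(1+\delta)K$.

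Altogether,

$$D\le\frac{C_{\rm mnt}}{1-\delta}+C_{\rm pen}+(1+\delta)C_{\rm set}\le\frac{\bar V}{1-\delta}.\qquad∎$$

### A.3. Proof of Proposition 3

Let $f(t)$ be the value of $f$ after the decision at stage $t$. The policy satisfies $o_i(t)\ge a_i^{f(t)}$, so its cost is at most

$$A=\sum_{j=1}^J\bar c(R_j)+K\cdot(\text{number of setups})+\sum_{t=1}^TW_{f(t)}(t).$$

**Step 1: reviews certify cost.** For every $p<J$, the stages in $(b_{h(p)},b_{p+1}]$ contribute at least $\delta K$ to $A$. This is clear if they contain a setup. Otherwise $f(t)\le h(p)$ throughout, so $W_{f(t)}(t)\ge W_{h(p)}(t)$, and (4) applies.

Let $j_0$ be a multiple of $k$, and take $p=j_0+\Gamma p_r$ with $0\le r<\delta^{-2}$. Then $h(p)=j_0+p_r$ and $p+1=j_0+p_{r+1}$, so the corresponding intervals are disjoint. If $j_0+k\le J$, the stages in $(b_{j_0},b_{j_0+k}]$ therefore contribute at least $K/\delta$. Using only $r=0$, for each $j_0<J$, gives

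$$J\le kA/(\delta K).\tag{9}$$

**Step 2: forced setups.** By Step 1, the setups at multiples of $k$ cost at most $\delta A$.

Consider any other forced setup, at review $j$. The rule ensures $f\ge h(j-1)$ after review $j-1$, so $f=h(j-1)=h(j)-1$. Hence $h(p)=f$ for $j-\Gamma\le p<j$, and $f\le j-\Gamma$. On $(b_{j-\Gamma},b_{j-1}]$ we have $f(t)=f$. By (4), these stages contribute more than $(\Gamma-1)\delta K=K/\delta$ to $A$. They lie strictly between $b_f$ and $b_j$, so they are disjoint for different setups. In total, forced setups cost at most $2\delta A$.

**Step 3: voluntary setups and open orders.** At review $j$, let $f$ have its value before the decision. Put

$$\Pi_j=\sum_{f<l\le j}\sum_iS^j_{l,i},\qquad N_j=\sum_iS^j_{j,i}.$$

Then $\Pi_1=N_1$, and we set $\Pi_{J+1}=N_{J+1}=0$. Let $Z_j=K$ after a voluntary setup and $Z_j=0$ after a forced one. If there is no setup, let $Z_j=\sum_{t\in I_j}(W_f(t)-W_j(t))$. We claim that

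$$\mathbb E\big[Z_j+\Pi_{j+1}-N_{j+1}-\Pi_j\mid\mathcal G_j^+\big]\le K/\sqrt M.\tag{10}$$

After a forced setup, the expression equals $-\Pi_j\le0$. Otherwise $f\ge h(j)$. Let $Y$ and $\hat Y$ be the totals of $Y^j$ and $\hat Y^j$ over batches $l>f$. By (5) and (6),

$$Z_j+\Pi_{j+1}-N_{j+1}=K\mathbf 1\{\hat Y\ge K\}+Y\mathbf 1\{\hat Y<K\},\qquad\Pi_j=\min\{K,\hat Y\}.$$

The difference is $(Y-\hat Y)\mathbf 1\{\hat Y<K\}$. By the independence and unbiasedness in (B1), its conditional mean is at most the conditional standard deviation of $\hat Y$.

The part of $Y$ from stage $b_j$ is known given $\mathcal G_j^+$. The rest lies in $[0,(1+\delta)K]$, by (4) and (6). So $Y$ has conditional standard deviation at most $K$, and (10) follows.

Sum (10) over the reviews and use (9) with $\sqrt M=k/\delta^2$. This gives

$$\mathbb E\sum_jZ_j\le\mathbb E\sum_jN_j+\delta\,\mathbb EA.$$

**Step 4: the total.** We have

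$$A=\sum_j\bar c(R_j)+\sum_{j=0}^J\sum_{t\in I_j}W_j(t)+\sum_jZ_j+(\text{cost of forced setups}).$$

The first term has expectation at most $D$, by (B2). By (5),

$$D=\mathbb E\Big[\sum_j\sum_{t\in I_j}W_j(t)+\sum_jN_j\Big],$$

so the next two terms have expectation at most $D+\delta\,\mathbb EA$. With Step 2, $\mathbb EA\le2D+3\delta\,\mathbb EA$. ∎

### A.4. Proof of Proposition 4

The recursion stops at the next multiple of $k$, so the procedures are well defined. They depend only on the record, and the real run uses the same procedures as the simulated one. Hence Sample(record, $R$) has exactly the distribution of the real $(L_j,Y^j)$ given $\mathcal G_j$ and $R_j=R$. Because every call uses fresh randomness, (B1) follows.

For (B2), first bound the tickets. The load $L_{j,i}$ consists of a penalty of at most $K+\bar c_i$ at stage $b_j$, later penalties of at most $\delta K$, and a price of at most $K$. So $d_i\le2+3K/\bar c_i\le Q$.

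Condition on $\mathcal G_j$. Imagine that the loop of Algorithm 1 runs forever, with trial batches $R^{(1)},R^{(2)},\dots$. The output is $R^{(\mu)}$ for an independent index that equals $\mu$ with probability $\gamma_\mu=\beta(1-\beta)^{\mu-1}$.

Let $\theta_\mu$ be the number of tickets that $i$ earns in trial $\mu$, with $\theta_\mu=0$ if $i\in R^{(\mu)}$. Since the rounding preserves means,

$$\bar c_i\sum_\mu\gamma_\mu\mathbb E\theta_\mu=\mathbb E\big[L_{j,i}\mathbf 1\{i\notin R_j\}\big].$$

These tickets put $i$ in trials $\mu+1,\dots,\mu+\theta_\mu$. Every trial containing $i$ arises in this way exactly once. Therefore

$$\mathbb P(i\in R_j)=\sum_\mu\gamma_\mu\,\mathbb E\sum_{r=1}^{\theta_\mu}(1-\beta)^r.$$

For $r\le Q$ we have $1-\delta\le(1-\beta)^r\le1$, which proves (B2).

Apart from recursion, one call of Sample tracks at most $k+1$ states per component over at most $T$ stages. This takes $O(nkT)$ operations. The call makes at most $1/\beta+M=O_\varepsilon(n)$ recursive calls in expectation, and the depth is at most $k$. The time bound follows. ∎

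### A.5. Proof of Proposition 5

Fix a labeling that satisfies at least a $1-\zeta$ fraction of the edges. In $\ell$-slot $s$, give each component of type $(\ell,v,z)$ the *nominal age* $(s-z_{\mathrm{lab}(v)})\bmod q$. In each round, let $\alpha=y_{\mathrm{lab}(u)}$. Use the following policy.

- At stage 0, maintain the components whose nominal age has just returned to zero, and all targets of the previous round.
- If $\alpha\ne*$, then at each stage $t\ge1$ with $t\equiv-\alpha\pmod q$, maintain all targets announced so far in the round.
- Maintain any other component that fails.

By induction, wear is at most nominal age after stage 0 of every round. Only targets can fail at later stages of the round.

Call a round *good* if $\alpha\ne*$, all edges used by its alarms are satisfied, and all its targets are distinct. Each alarm uses a uniformly distributed edge. A round is therefore bad with probability at most $\eta+H\zeta+H^2/\Lambda\le3\eta$.

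In a good round, consider an alarm with parameter $a$ at stage $t$. Its target has $z_{\mathrm{lab}(v)}=\alpha+s+t-a$, so its nominal age is $(a-t-\alpha)\bmod q$. If this is less than $a$, the added wear does not cause failure. Otherwise it equals $a+j$ with $0\le j\le q-a-1$, and then $t+j\equiv-\alpha$. So the target is maintained at a planned setup inside its window. If that setup precedes the added wear, the new unit survives, since $q-a<q$. A good round thus has no unplanned setups.

It remains to add up the costs.

- Planned setups cost at most $(q+2)K$ per round.
- Unplanned setups cost at most $3\eta(q^2+q)K\le4K$ per round in expectation.
- Maintaining targets costs at most $HP\le K$ per round.
- Renewals at nominal age zero cost at most $\sum_\ell n_\ell T^*/(qT_\ell)=qKT^*$ over the horizon.

The total is at most $(2q+7)KT^*$. ∎

### A.6. Proof of Proposition 6

Fix any feasible policy, with expected setup cost $C_{\rm set}$ and maintenance cost $C_{\rm mnt}$. The *age* of a component in round $r$ is the number of ticks since its last maintenance or since the start, measured after stage 0. Age is at most wear, and so at most $q-1$.

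For $u\in U$, let $\mu_u^\ell$ be the distribution on family $\ell$ given by a uniform neighbor $v$, a uniform $z$, and a uniform component of type $(\ell,v,z)$. Averaging $\mu_u^\ell$ over a random $u$ gives the uniform distribution on the family. Define

$$Z_r(u)=\max\big\{a:\ \mu_u^\ell(\text{age in round }r\text{ is at least }a)\ge\eta\text{ for some }\ell\big\}.$$

This lies in $\{0,\dots,q-1\}$. It is defined for every $u$ before the vertex of round $r$ is drawn. In (11) and (12), expectations are over the history and an independent random $u$.

**Step 1: few vertices have an influential coordinate.** Condition on the history through stage 0 of round $r$. For given $\ell$ and $a$, let $f_v(z)$ be the fraction of components of type $(\ell,v,z)$ with age at least $a$. Put

$$F_u^{\ell,a}(x)=\mathbb E_{v\sim u}f_v(\pi_{uv}x),\qquad\text{where }(\pi x)_{\pi(i)}=x_i.$$

Suppose that, with probability $\kappa$ over $u$, some coordinate $i(u)$ has $\mathrm{Inf}^{\le d}_{i(u)}(F_u^{\ell,a})>\tau$. Influences are convex and at most one. So at least a $\tau/2$ fraction of the neighbors of such a $u$ have $\mathrm{Inf}^{\le d}_{\pi_{uv}(i(u))}(f_v)\ge\tau/2$.

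The degree-$d$ influences of $f_v$ sum to at most $d$, so at most $2d/\tau$ coordinates reach $\tau/2$. Label $v$ by a random one of them, and label $u$ by $i(u)$. This satisfies an expected fraction at least $\kappa\tau^2/(4d)$ of the edges. Hence $\kappa\le4d\zeta/\tau^2\le\eta/(Gq)$.

Call $u$ *exceptional* if it has such a coordinate for some $\ell$ and $a$. This has probability at most $\eta$.

**Step 2: old components force setups.** Suppose the vertex $u$ of round $r$ is not exceptional and $a=Z_r(u)\ge1$. Choose $\ell$ with $\mathbb EF_u^{\ell,a}\ge\eta$.

Adding a constant to all unstarred coordinates of $y$ preserves its distribution. Apply Lemma 1 to each of the $q$ shifts. With probability at least $1-\eta$ over $y$, every alarm with parameters $(\ell,a)$ has probability at least $\lambda$ of targeting a component of age at least $a$. Fix such a $y$.

Call such a component *stale* until it is next maintained. Suppose that fewer than $\lambda\Lambda/2$ maintenance actions have occurred in stages $1,\dots,t-1$. Each removes at most $1/\Lambda$ of the target probability. So, given the past, each of the $N$ alarms at stage $t$ independently hits a stale component with probability at least $\lambda/2$. A hit forces a setup in $\{t,\dots,t+q-a-1\}$.

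By the choice of $N$, with probability at least $1-\eta$ one of two events occurs.

- The round has at least $\lambda\Lambda/2\ge q^2K/\eta$ maintenance actions.
- All $q^2$ windows contain a setup, so the round has at least $q^2/(q-a)$ setups.

In either case, the round's setup cost plus $\eta$ times its maintenance cost is at least $Kq^2/(q-a)$. We have excluded three events, each of probability at most $\eta$. Summing over rounds gives

$$C_{\rm set}+\eta C_{\rm mnt}\ge Kq^2\sum_r\Big(\mathbb E\frac{\mathbf 1\{Z_r(u)\ge1\}}{q-Z_r(u)}-3\eta\Big).\tag{11}$$

**Step 3: young components require maintenance.** This step holds on every sample path. Fix $u$. For $1\le\ell\le G+1$, let $Z_r^\ell$ be the minimum of $Z_{r'}(u)$ over the $\ell$-slot containing $r$. The slots are nested, so $Z_r^\ell$ is nonincreasing in $\ell$. For each $r$, at most $q$ indices $\ell$ therefore have $Z_r^\ell\ne Z_r^{\ell+1}$.

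Fix $\ell\le G$ and an $(\ell+1)$-slot, and let $Z$ be its minimum. It contains $\Lambda$ of the $\ell$-slots. Let $\Lambda'$ of them have a minimum different from $Z$. Let $\bar x_s$ be the $\mu_u^\ell$-average number of maintenance actions per component in $\ell$-slot $s$.

Suppose that slot $s$ has minimum $Z$ and is not among the first $q$ of these slots. In some round of it, components of $\mu_u^\ell$-measure at least $1-\eta$ have age at most $Z$. Each was maintained in one of the slots $s-Z,\dots,s$, since otherwise it would have received $Z+1$ ticks. Thus $\bar x_{s-Z}+\dots+\bar x_s\ge1-\eta$.

Each $\bar x_s$ appears in at most $Z+1$ of these inequalities. Within the $(\ell+1)$-slot, we obtain

$$\sum_s\bar x_s\ge\frac{(1-\eta)(\Lambda-\Lambda'-q)}{Z+1}\ge\frac\Lambda{Z+1}-2\eta\Lambda-\Lambda'.$$

Multiply by $T_\ell$, use $Z\le Z_r(u)$, and sum over all $(\ell+1)$-slots:

$$T_\ell\sum_s\bar x_s\ge\sum_r\Big(\frac1{Z_r(u)+1}-2\eta-\mathbf 1\{Z_r^\ell\ne Z_r^{\ell+1}\}\Big).$$

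The maintenance cost of family $\ell$ is $n_\ell\,\mathbb E_u\sum_s\bar x_s$, where $n_\ell=Kq^2T_\ell/G$. Sum over $\ell$ and use $q/G=\eta$ to get

$$C_{\rm mnt}\ge Kq^2\sum_r\Big(\mathbb E\frac1{Z_r(u)+1}-3\eta\Big).\tag{12}$$

**Step 4: the total.** For $1\le Z\le q-1$,

$$\frac1{q-Z}+\frac1{Z+1}\ge\frac4{q+1}.$$

For $Z=0$, the second term alone is at least $4/(q+1)$. Adding (11) and (12) gives

$$(1+\eta)(C_{\rm set}+C_{\rm mnt})\ge\Big(\frac{4q^2}{q+1}-6\Big)KT^*\ge(4q-10)KT^*.$$

Since $\eta=q^{-2}$, the policy costs at least $(4q-12)KT^*$. ∎

### B.1. Proof of Lemma 1

We use the following result [21, Theorem 1.14 and Proposition 1.15]. Let $(x_i,y_i)$ be independent copies of a fixed finite pair with maximal correlation $\rho<1$. For every $\lambda>0$ there is $\tau_0>0$, independent of $R$, such that all $[0,1]$-valued functions $f,g$ with $\min\{\mathrm{Inf}_i(f),\mathrm{Inf}_i(g)\}\le\tau_0$ for every $i$ satisfy

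$$\mathbb E[f(x)g(y)]\ge\underline\Gamma_\rho(\mathbb Ef,\mathbb Eg)-\lambda.$$

Here $\underline\Gamma_\rho(a,b)=\mathbb P\big(X\le\Phi^{-1}(a),\ X'\ge\Phi^{-1}(1-b)\big)$ for standard Gaussians $X,X'$ with correlation $\rho$. This function is nondecreasing in both arguments and positive when both are positive.

For a random pattern and its completion, $\rho=\sqrt{1-\eta}$. Put $\lambda=\underline\Gamma_\rho(\eta,\eta/q)/4$, and let $F'=\sum_S(1-\gamma)^{|S|}F_S$. This is a noisy average of $F$, so it takes values in $[0,1]$ and has the same mean. For a small enough $\gamma>0$ depending only on $q$,

$$\big\|\mathbb E[F-F'\mid y]\big\|_2^2=\sum_S(1-\eta)^{|S|}\big(1-(1-\gamma)^{|S|}\big)^2\|F_S\|_2^2\le\gamma^2\max_{j\ge0}j^2(1-\eta)^j\le\lambda^2.$$

Also $\mathrm{Inf}_i(F')\le\tau+(1-\gamma)^{2d}$. Choose $\tau$ and $d$ so that this is at most $\tau_0$.

Let $g$ be the indicator of $\{y:\mathbb E[F\mid y]<\lambda\}$. Then $\mathbb E[F'g]\le\mathbb E[Fg]+\lambda\le2\lambda$. If $\mathbb Eg>\eta/q$, the quoted result gives $\mathbb E[F'g]\ge3\lambda$, a contradiction. ∎
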